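# A short proof of the local superlinear convergence of a modified BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biglari, Hassan and Leong derived a modified BFGS method from a fourth order tensor model. They proved that, with unit steps, it converges locally and superlinearly to a minimizer at which the Hessian is positive definite. The hypotheses are a Lipschitz Hessian, an angle condition on the correction vector and an accurate initial matrix. We prove this theorem from one trace inequality and one induction. The proof needs no bounded deterioration theorem, no preliminary proof of linear convergence, no determinants and no Dennis–Moré criterion. It also allows any symmetric positive definite initial matrix, provided the initial point lies in a neighbourhood of the minimizer that depends on this matrix.

*Keywords:* Modified quasi-Newton equation; BFGS update; Trace inequality; Superlinear convergence

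## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$ and continuous Hessian $G$. Our subject is the unconstrained problem

$$\min f(x).$$

A quasi-Newton (QN) method with unit steps moves from $x_k$ to $x_{k+1}=x_k-H_kg_k$. Here $g_k=g(x_k)$, and $H_k=B_k^{-1}$ is a symmetric positive definite (SPD) substitute for the inverse Hessian. The usual updates enforce the secant equation

$$B_{k+1}s_k=y_k,\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$

Wei, Li and Qi [1] corrected $y_k$ by a term that uses function values. Biglari, Hassan and Leong [2] obtained a different correction from a tensor model and called the resulting algorithm MBFGS-T. Their main convergence result [2, Theorem 9] concerns a minimizer $x^*$ at which $G$ is positive definite. It says that the unit step iterates converge superlinearly if $G$ is Lipschitz, the correction satisfies an angle condition, and $(x_0,H_0)$ is close to $(x^*,G(x^*)^{-1})$. The proof combines three lemmas with a quoted theorem from the bounded deterioration theory of Broyden, Dennis and Moré [3,4].

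That theory has three stages. One bounds the growth of the matrix error, deduces linear convergence, and then returns to the matrices to verify the Dennis–Moré criterion [4]. Kelley [5, Section 4.1] gives a compact account. Byrd and Nocedal [6] verify the criterion by means of $\operatorname{tr}B-\ln\det B$, once $\sum_k\|x_k-x^*\|<\infty$ is known from another argument. Rodomanov and Nesterov [7] and Jin and Mokhtari [8] obtain explicit rates for the unmodified method, and both also establish a separate linear convergence estimate.

The aim of this paper is to do without these stages. In coordinates with $x^*=0$ and $G(x^*)=I$, put $T(H)=\operatorname{tr}H+\operatorname{tr}H^{-1}$. Completing a square shows that, as long as $T(H_k)$ is bounded and $x_k$ is small,

$$T(H_{k+1})+c\,\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\le T(H_k)+C\|x_k\|$$

with constants $c,C>0$. The ratio that must tend to zero appears in the inequality itself. One summation therefore bounds the matrices, keeps the iterates near $x^*$ and proves superlinear convergence.

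Several ingredients come from earlier work. The change of coordinates and the two trace formulas are classical. We recall the sum of the two traces from Ritter's work on variable metric methods (see [9]); we have not rechecked this attribution, and claim no novelty for $T$. The quantity $T-2n$ is also the sum of the two log-determinant divergences whose changes are recorded in [10, Lemma 1]. A related completed square appears in [7, Eq. (14)]. Passing from a telescoped potential to a rate by the arithmetic–geometric mean inequality follows [7,8]. Our contribution is the direct inequality above and the single induction that it permits.

Section 2 recalls the modified QN equation, and Section 3 describes the update and the algorithm. Section 4 proves the theorem, and Section 5 concludes.

## 2. The modified QN equation

When only one step is under discussion, we omit the index $k$ and write $+$ for $k+1$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

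The correction in [2] is built from

$$\phi=4(f-f_+)+2(g+g_+)^Ts=2s^Ty-4(f_+-f-g^Ts). \tag{1}$$

This number may be used as it stands, or safeguarded with a parameter $\eta\in(0,1)$. We allow both choices:

$$\bar\phi=\phi\qquad\text{or}\qquad \bar\phi=\max\{\phi,(\eta-1)s^Ty\}. \tag{2}$$

Given a vector $u$ with $s^Tu\ne0$, the modified QN equation is

$$B_+s=z,\qquad z=y+\frac{\bar\phi}{s^Tu}\,u . \tag{3}$$

The vector $z$ is written $\widetilde y$ in [2], where the preferred choice is $u=y$.

## 3. Properties of the update and description of the algorithm

### 3.1. Properties of the update

The inverse BFGS update associated with (3) is

$$H_+=Q^THQ+\frac{ss^T}{b},\qquad Q=I-\frac{zs^T}{b},\qquad b=s^Tz. \tag{4}$$

We need only the following textbook facts, whose proof is included for completeness.

**Proposition 1.** *If $H=B^{-1}$ is SPD and $b>0$, then $H_+$ is SPD and its inverse is*

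$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{b}. \tag{5}$$

**Proof.** The matrix (5) is symmetric and satisfies $B_+s=z$. Hence $QB_+=B_+-zz^T/b$, and so $HQB_+=I-ss^TB/(s^TBs)$. Since $Q^Ts=0$, we get $H_+B_+=Q^T+sz^T/b=I$. Thus $H_+$ is invertible. It is symmetric positive semidefinite by (4), and therefore SPD. □

### 3.2. Algorithm MBFGS-T with unit steps

Choose $x_0$ and an SPD matrix $H_0$. For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Set $s_k=-H_kg_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.
3. Choose $u_k$ and form $z_k$ from (1)–(3).
4. Form $H_{k+1}$ from (4).

## 4. Local convergence property

The following hypotheses are in force throughout this section.

**Assumption 1.**

(i) The function $f$ is twice continuously differentiable on a convex set $\Omega$ containing $x^*$. Moreover $g(x^*)=0$, and $G_*=G(x^*)$ is positive definite. Either $x^*$ is an interior point of $\Omega$, or the iterates are assumed to lie in $\Omega$.

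(ii) There is $L>0$ such that $\|G(x)-G_*\|\le L\|x-x^*\|$ for all $x\in\Omega$.

(iii) There is $\mu\in(0,1]$ such that at each step either $u=y$, or $u\neq0$ and $|s^Tu|\ge\mu\|s\|\,\|u\|$.

We do not assume $s^Tz>0$, since this will be proved. Points and matrices are measured by

$$r_k=\|G_*^{1/2}(x_k-x^*)\|,\qquad T(H)=\operatorname{tr}(G_*H)+\operatorname{tr}\big((G_*H)^{-1}\big).$$

Let $A=G_*^{1/2}$ and take $A(x-x^*)$ as the new variable. Then $s$ becomes $As$, the matrix $H$ becomes $AHA$, and $g,y,u,z$ are multiplied by $A^{-1}$. The algorithm keeps its form, and Assumption 1 holds with new constants $L$ and $\mu$. After decreasing $\mu$ if necessary, we may therefore suppose in the two lemmas and in all proofs that

$$x^*=0,\qquad G_*=I,\qquad \mu\le\tfrac12,\qquad r_k=\|x_k\|,\qquad T(H)=\operatorname{tr}H+\operatorname{tr}H^{-1}.$$

The first lemma is the Taylor estimate corresponding to [2, Lemma 6]. It is the only place where the form of $z$ matters.

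**Lemma 2.** *Let $x,x_+\in\Omega$ be distinct, and suppose that $\varepsilon=L\max\{\|x\|,\|x_+\|\}\le 1/3$. Then $z$ is well defined and*

$$\|z-s\|\le(1+4/\mu)\,\varepsilon\|s\|.$$

**Proof.** On the segment from $x$ to $x_+$ we have $\|G-I\|\le\varepsilon$. Taylor's formula gives

$$\|y-s\|\le\varepsilon\|s\|,\qquad \big|f_+-f-g^Ts-\tfrac12\|s\|^2\big|\le\tfrac12\varepsilon\|s\|^2 .$$

The leading terms in (1) cancel, leaving $|\phi|\le4\varepsilon\|s\|^2$. Also $s^Ty\ge\frac23\|s\|^2\ge\frac12\|s\|\,\|y\|>0$. This shows that $|\bar\phi|\le|\phi|$ in (2), and that the angle condition in (iii) holds for $u=y$ as well. Consequently $\|z-y\|\le|\phi|/(\mu\|s\|)\le4\varepsilon\|s\|/\mu$. □

The second lemma is the trace inequality.

**Lemma 3.** *For every $\Lambda>0$ there are $\rho,C>0$ with the following property. If $H$ is SPD, $T(H)\le\Lambda$, $x\in\Omega$ and $0<\|x\|\le\rho$, then $g\ne0$, the step from $(x,H)$ is well defined, $H_+$ is SPD, and*

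$$T(H_+)+\frac1{8\Lambda}\,\frac{\|x_+\|^2}{\|x\|^2}\le T(H)+C\|x\|. \tag{6}$$

**Proof.** Put $r=\|x\|$. We take $\rho$ sufficiently small in terms of $\Lambda,L,\mu$ and $\Omega$. The constants in $O(\cdot)$ depend only on $\Lambda,L,\mu$.

Since $\|g-x\|\le Lr^2/2$, we have $0<\|g\|\le2r$. Since $\|H\|\le\operatorname{tr}H\le\Lambda$, we have $0<\|s\|\le2\Lambda r$. Thus $\|x_+\|=O(r)$, and $x_+\in\Omega$ by (i). Lemma 2 gives $\|z-s\|=O(r)\|s\|$. Writing $h=s^THs/\|s\|^2\le\Lambda$, we obtain

$$\frac{b}{\|s\|^2},\ \frac{\|z\|^2}{\|s\|^2}=1+O(r),\qquad\quad \frac{s^THz}{\|s\|^2},\ \frac{z^THz}{\|s\|^2}=h+O(r).$$

In particular $b>0$, so Proposition 1 applies. Recall that $Bs=-g$, and set

$$a=s^TBs=-g^Ts=g^THg,\qquad\text{so that}\qquad 0<a\le4\Lambda r^2 .$$

Taking traces in (4) and (5) gives

$$\begin{aligned}
\operatorname{tr}H_+-\operatorname{tr}H&=-\frac{2s^THz}{b}+\Big(1+\frac{z^THz}{b}\Big)\frac{\|s\|^2}{b}=1-h+O(r),\\
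\operatorname{tr}B_+-\operatorname{tr}B&=\frac{\|z\|^2}{b}-\frac{\|g\|^2}{a}=1-\frac{\|g\|^2}{a}+O(r).
\end{aligned}$$

The Cauchy–Schwarz inequality $\|s\|^4\le(s^THs)(s^TBs)$ says that $h\ge\|s\|^2/a$. Adding the two trace formulas and using $a=-g^Ts$, we find

$$T(H)-T(H_+)+O(r)=\frac{\|g\|^2}{a}-2+h\ \ge\ \frac{\|g\|^2+2g^Ts+\|s\|^2}{a}\ \ge\ \frac{\|g+s\|^2}{4\Lambda r^2}. \tag{7}$$

Finally, $x_+=(g+s)+(x-g)$ gives $\|x_+\|^2\le2\|g+s\|^2+L^2r^4/2$. Together with (7), this proves (6). □

It remains to sum (6).

**Theorem 4.** *Let Assumption 1 hold. For every $\Lambda\ge 2n+1$ there is $\delta>0$ with the following property. If $H_0$ is SPD, $T(H_0)\le\Lambda-1$, $x_0\in\Omega$ and $r_0\le\delta$, then the unit step MBFGS-T algorithm is well defined and all its matrices are SPD. It either stops at $x^*$ or generates an infinite sequence with*

$$T(H_k)\le\Lambda,\qquad r_k\le\Big(\frac{8\Lambda^2}{k}\Big)^{k/2}r_0\quad(k\ge1),\qquad \sum_{k=0}^\infty\Big(\frac{r_{k+1}}{r_k}\Big)^2\le8\Lambda^2. \tag{8}$$

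*In the latter case $x_k\to x^*$ and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.*

**Proof.** Take $\rho$ and $C$ from Lemma 3, and decrease $\rho$ so that $C\rho\le1$. Let $d_0=1$ and $d_k=(8\Lambda^2/k)^{k/2}$ for $k\ge1$. The series $\sum_k d_k$ converges by the root test. Put $\delta=\rho/\sum_{k\ge0}d_k$.

We show by induction that $H_k$ is SPD, $T(H_k)\le\Lambda$ and $r_k\le d_kr_0$. This is true for $k=0$. Suppose it is true for the indices $0,\dots,k$, and that $x^*$ has not been reached. Then $r_0+\dots+r_k\le\rho$, so Lemma 3 applies to each of the steps $0,\dots,k$. Summing (6) gives

$$T(H_{k+1})+\frac1{8\Lambda}\sum_{j=0}^{k}\Big(\frac{r_{j+1}}{r_j}\Big)^2\le T(H_0)+C\rho\le\Lambda . \tag{9}$$

The matrix $H_{k+1}$ is SPD, so both terms on the left are nonnegative. Hence $T(H_{k+1})\le\Lambda$, and the sum is at most $8\Lambda^2$. By the arithmetic–geometric mean inequality,

$$\Big(\frac{r_{k+1}}{r_0}\Big)^2=\prod_{j=0}^{k}\Big(\frac{r_{j+1}}{r_j}\Big)^2\le\Big(\frac{8\Lambda^2}{k+1}\Big)^{k+1}=d_{k+1}^2 .$$

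This completes the induction. Letting $k\to\infty$ in (9) gives the last bound in (8), so $r_{k+1}/r_k\to0$. In the original coordinates $r_k$ lies between two fixed positive multiples of $\|x_k-x^*\|$, and the final assertion follows. □

Since $T(G_*^{-1})=2n$, every symmetric $H_0$ sufficiently close to $G_*^{-1}$ is SPD and satisfies $T(H_0)\le2n+1$. The case $\Lambda=2n+2$ therefore gives the whole of [2, Theorem 9], for every admissible choice of the vectors $u_k$, with or without the safeguard. For an arbitrary SPD matrix $H_0$, take $\Lambda=T(H_0)+1$.

## 5. Conclusion

Under Assumption 1, the local superlinear convergence of the unit step MBFGS-T method follows from Taylor's formula, two traces, a completed square and one induction. The same argument removes the requirement that $H_0$ be close to $G_*^{-1}$, with a radius of convergence that depends on $H_0$. It also gives the rate in (8). This rate has the form known for ordinary BFGS [7,8], and we do not claim to improve the constants obtained there.

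The scalar $\bar\phi$ enters only through the bound $|\bar\phi|\le|\phi|$. The proof therefore applies unchanged to unit step BFGS, where $\bar\phi=0$, and to the correction of [1], where $\bar\phi=\phi/2$. Global convergence with a Wolfe line search is a separate result of [2] and has not been treated here.

## References

[1] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, Applied Mathematics and Computation 175 (2006) 1156–1188.

[2] F. Biglari, M.A. Hassan, W.J. Leong, New quasi-Newton methods via higher order tensor models, Journal of Computational and Applied Mathematics 235 (2011) 2412–2422.

[3] C.G. Broyden, J.E. Dennis, J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, Journal of the Institute of Mathematics and its Applications 12 (1973) 223–245.

[4] J.E. Dennis, J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, Mathematics of Computation 28 (1974) 549–560.

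[5] C.T. Kelley, Iterative Methods for Optimization, SIAM, Philadelphia, 1999.

[6] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM Journal on Numerical Analysis 26 (1989) 727–739.

[7] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, Journal of Optimization Theory and Applications 188 (2021) 744–769.

[8] Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, Mathematical Programming 200 (2023) 425–473.

[9] K. Ritter, Local and superlinear convergence of a class of variable metric methods, Computing 23 (1979) 287–297.

[10] J. Kumada, N. Marumo, A. Takeda, Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, preprint, arXiv:2612.45875.
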